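\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\Fade}{\textsc{Fade}}
\newcommand{\Fadeplus}{\textsc{Fade}$^{+}$}
\newcommand{\Ladder}{\textsc{Ladder}}

\title{Tight Competitive Bounds for Sparse Prefix Caching\\ in Hybrid and Recurrent LLM Serving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recurrent layer can be resumed only from a stored state. A prefix cache for a hybrid or recurrent LLM must therefore decide where on the prefix tree to store states, and which of them to evict, before it sees the requests that will need them. We determine the worst-case cost of deciding online. For requests of up to $N$ tokens, the optimal competitive ratio of a cache with $k$ checkpoints against a clairvoyant cache with $h$ checkpoints is $N^{\Theta(h/k)}$, for all $k\ge 2h$ and $h\ge\max\{2,\log_2 N\}$. The upper bound is deterministic and holds on every request sequence. The lower bound holds for randomized policies, even if they know the law of the workload.

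Thus no constant factor of extra memory gives a bounded ratio, whereas a factor of two suffices for dense key/value caches. A factor $\Theta(\varepsilon^{-1}\log N)$ is necessary and sufficient for ratio $1+\varepsilon$, and a simple eviction rule with no parameters achieves it. For hybrid models whose states and key/value entries share one memory pool, the same law holds with $N$ replaced by $\min\{N,S\}$, where a state takes as much space as the entries of $S$ tokens.
\end{abstract}

\section{Introduction}

Serving systems save prefill work by keeping what they computed for earlier requests in a prefix tree~\cite{vllm,sglang}. For attention layers, a cached sequence serves each of its prefixes, and managing the cache is essentially a paging problem. The theorem of Sleator and Tarjan~\cite{st} explains why simple rules work there: LRU with $k$ slots pays at most $k/(k-h+1)$ times as much as a clairvoyant policy with $h$ slots.

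Recurrent layers~\cite{mamba} overwrite their state, so a stored state serves only the requests that extend it. Shirokikh and Nikolenko~\cite{sn} proposed keeping a sparse set of exact checkpoints and replaying from the deepest usable one. They found the best placement along one prefix for a given distribution of overlap depths, with the eviction policy held fixed. They left open the theory of general prefix trees with branching and eviction.

In that setting placement and eviction become one problem. All prefixes compete for the same slots, the value of a checkpoint depends on the checkpoints above it, and creating a checkpoint requires a replay that passes through it. We ask the question that Sleator and Tarjan answered for paging: \emph{how much memory does an online policy need in order to match a policy that knows the future?}

The answer differs from the one for paging. A growing conversation may be rewound by ten tokens or by ten thousand. A clairvoyant policy stores only the states that will be used, while an online policy has to prepare for every scale in every conversation. We show that this costs a logarithmic factor in memory, and that arbitrary branching and interleaving cost nothing further.

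\paragraph{Our contributions.}
\begin{enumerate}
\item We prove that the optimal competitive ratio is $N^{\Theta(h/k)}$, with or without randomization (Theorem~\ref{thm:main}). The formula covers the whole range from polynomial ratios to ratios arbitrarily close to one.
\item For a fixed non-integer memory factor $k/h>1$ and large $h$, we find the exact exponent: the ratio is $\Theta(N^{1/\lfloor k/h\rfloor})$ (Theorem~\ref{thm:stairs}).
\item We give a policy, \Fade, with ratio $k/(k-O(h\log N))$ on every request sequence (Theorem~\ref{thm:fade}). It keeps one integer per checkpoint and uses neither $h$, nor $N$, nor any workload statistics.
\item For hybrid models with a shared memory pool, we prove the same law with the context length capped at the size of a state (Theorem~\ref{thm:hybrid}).
\end{enumerate}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} defines the model. Section~\ref{sec:theory} describes the policies and states the results, and Section~\ref{sec:conclusion} lists limitations and open questions. All proofs are in the appendix.

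\section{Related Work}\label{sec:related}

\paragraph{Hybrid-model prefix caching.}
Marconi~\cite{marconi} stores states at branch points and evicts only nodes with at most one child. \Fade{} uses both of these rules. The guarantees of~\cite{sn} concern placement within one retained entry under independent overlap depths. The closest theoretical work is Premix~\cite{premix}. It proves that offline hybrid caching is strongly NP-hard, prices a checkpoint by the cost of replaying from the previous one, and gives an eviction algorithm whose ratio is within $9/8$ of the best deterministic ratio. That guarantee is for a class of agentic workloads, and it sets aside memory for logarithmically many protected states per long context. Our upper bounds assume nothing about the workload, and our lower bounds show how much extra memory every policy needs.

\paragraph{Paging and dense prefix reuse.}
GreedyDual and Landlord extend the bound of~\cite{st} to items with fixed retrieval costs~\cite{young94,caoirani,young02}. Our clock, which advances only under memory pressure, comes from these algorithms. Competitive eviction for dense key/value (KV) trees is studied in~\cite{wsz,convexity}. These analyses do not cover checkpoints, where one item can substitute for another.

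\paragraph{Checkpointing a single computation.}
Geometrically spaced checkpoints are classical in reverse-mode differentiation~\cite{griewank}, reverse debugging~\cite{boothe} and list traversal~\cite{mp}. The last of these papers obtains a trade-off of the form $mN^{1/m}$ for backward steps, and our \Ladder{} policy uses the same multilevel idea. Online checkpointing~\cite{bdns,baron} seeks evenly spaced checkpoints along one growing computation. These works bound replay cost or spacing for one computation, whereas we compare with the optimum on each sequence of interleaved requests.

\paragraph{Online Steiner arborescences.}
If storage on a directed line has a price instead of a capacity, one obtains the online rectilinear Steiner arborescence problem~\cite{bc}. Kantor and Kutten~\cite{kk} proved that its ratio is $\Theta(\log n/\log\log n)$ for $n$ requests. From this literature we take the picture of the offline solution as a forest in space and time, and the idea of charging a request to the nearby part of that forest. Our problem has a hard capacity on a branching tree, and its objective counts computation alone.

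\section{Problem Formulation}\label{sec:model}

A \emph{node} is a token string of length at most $N$, where $N\ge2$, and the \emph{root} is the empty string. We write $x\preceq y$ if $x$ is a prefix of $y$. In that case $d(x,y)=|y|-|x|$, the path from $x$ to $y$ is $[x,y]$, and $(x,y]$ is this path without $x$. The alphabet is infinite; the lower bounds use this for a supply of unrelated documents. Logarithms are to base two.

Requests $v_1,v_2,\dots$ are non-root nodes. A \emph{policy with $k$ slots} starts with the cache $C_0=\emptyset$ and acts as follows in round $t$.
\begin{enumerate}
\item It computes a set $E_t$ of non-root nodes with $v_t\in C_{t-1}\cup E_t$. The parent of each computed node must be the root or belong to $C_{t-1}\cup E_t$.
\item It keeps a set of checkpoints $C_t\subseteq C_{t-1}\cup E_t$ with $|C_t|\le k$.
\end{enumerate}
Its cost is $\sum_t|E_t|$, the number of recurrent updates. Token metadata is free.

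An \emph{online} policy sees only $v_1,\dots,v_t$ in round $t$. We write $\ALG$ for its cost, and $\OPT$ for the least cost achievable on the same finite sequence with $h$ slots. The online policy has \emph{ratio} $\rho$ if $\mathbb E[\ALG]\le\rho\,\OPT+c$ on every sequence, with $c$ independent of the sequence. Let $R(h,k,N)$ be the infimum of the ratios of online policies with $k$ slots. Our upper bounds are deterministic with $c=0$, and our lower bounds allow randomization, so every result holds for both versions of $R$.

\begin{remark}[The benchmark]
$\OPT$ optimizes placement, admission and eviction jointly and may change its placement at any time. It therefore does at least as well as any distribution-aware method with $h$ slots, under any drift. The first computation of a node counts toward the cost. Otherwise no finite ratio would be possible, since the optimum never recomputes anything in our lower-bound instances.
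\end{remark}

\paragraph{A shared memory pool.}
The model above describes recurrent models, and also the recurrent work of hybrid models whose KV entries are kept separately, as in~\cite{sn}. For a shared pool we use the sizes and costs of~\cite{premix}. A state occupies an integer number $S\ge2$ of units, and it is usable only with the KV entries of its whole prefix, at one unit per token. A cache $C$ then occupies
\[
S\,|C|+|\mathrm{span}(C)|
\]
units, where $\mathrm{span}(C)$ is the set of nonempty prefixes of members of $C$. Between rounds, the online policy may occupy $K$ units and the offline policy $H$ units.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{The optimal competitive ratio}

\begin{theorem}[Memory and competitiveness]\label{thm:main}
There are absolute constants $c_1,c_2>0$ such that, whenever $k\ge2h$ and $h\ge\max\{2,\log N\}$,
\[
N^{c_1h/k}\le R(h,k,N)\le N^{c_2h/k}.
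\]
The upper bound holds for every $h\ge1$.
\end{theorem}

For such $h$ and $0<\varepsilon\le1$, the smallest $k\ge h$ that permits ratio $1+\varepsilon$ is therefore $\Theta(\varepsilon^{-1}h\log N)$. When $k/h$ is bounded, the exponent changes in steps.

\begin{theorem}[Exact exponent for a bounded memory factor]\label{thm:stairs}
Fix an integer $m\ge1$ and $0<\delta\le1/2$. If $h\ge2(m+1)^2/\delta$ and $m+\delta\le k/h\le m+1-\delta$, then
\[
R(h,k,N)=\Theta(N^{1/m}),
\]
with constants that depend only on $m$ and $\delta$.
\end{theorem}

For example, a large cache with $1.9$ times the memory of the optimum can still be forced to do $\Omega(N)$ times its work.

\subsection{Fading checkpoints}

Our main policy serves $v_t$ by one replay from its deepest cached prefix $u_t$, which may be the root. This costs $D_t=d(u_t,v_t)$. The policy then keeps a checkpoint near every node it has visited, and relaxes the meaning of ``near'' as the visit ages.

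Call a set of nodes \emph{closed} if it contains the root and the longest common prefix of any two members. Its \emph{size} counts the non-root members. A closed set $X$ forms a tree in which the parent $\pi(u)$ of $u$ is its longest proper prefix in $X$.

\paragraph{Fading sets.}
A \emph{fading set} of capacity $\kappa$ consists of a closed set $X$, an integer clock $L$ and a collection of \emph{marks} $(x,\lambda)$. Initially $X$ is the root alone, $L=0$, and there are no marks. A node $u\in X$ \emph{covers} the mark $(x,\lambda)$ if
\[
u\preceq x\qquad\text{and}\qquad d(u,x)\le L-\lambda .
\]
A non-root member of $X$ is \emph{redundant} if it has at most one child in $X$ and every mark is covered without it. In round $t$ the fading set receives some nodes of $[u_t,v_t]$ and proceeds as follows.
\begin{enumerate}
\item For each received node $x$, create the mark $(x,L)$ and add $x$ to $X$. Replace $X$ by its closure.
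\item While $X$ has size greater than $\kappa$, remove a redundant node. If there is none, increase $L$ by one instead; we call this a \emph{tick}.
\end{enumerate}
The set stays closed and all marks stay covered. The loop ends, because after $N$ ticks the root covers every mark and every leaf is redundant. Let $L_t$ be the clock at the start of round $t$, and let $T$ be its final value.

\paragraph{The policy.}
The cache of \Fade{} is one fading set of capacity $k$ that receives all of $[u_t,v_t]$.

\begin{remark}[Implementation]
\Fade{} need not store marks. Let $\sigma(u)$ be the maximum of $\lambda+d(u,x)$ over the marks $(x,\lambda)$ whose deepest cached prefix is $u$. A node with at most one child is redundant exactly when its \emph{key} $\sigma(u)+d(\pi(u),u)$ is at most $L$. So it suffices to set $\sigma=L$ on $[u_t,v_t]$ and repeat the following step while the cache is over capacity:
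\begin{quote}
Among the nodes with at most one child, evict a node $u$ of smallest key. Raise $L$ and $\sigma(\pi(u))$ to that key if they are below it.
\end{quote}
This is GreedyDual, with the parent inheriting the key of its evicted child. The evictions can be decided before the replay, so only the surviving states are ever written.
\end{remark}

The analysis has two parts. The first says that an offline checkpoint can save at most one update per tick.

\begin{lemma}[Cost in terms of the clock]\label{lem:cost}
\Fade{} satisfies $\ALG\le\OPT+hT$.
\end{lemma}

The second says that the clock runs slowly. At each scale, all but $2h$ of a suitable family of marks that block eviction can be charged to recent computation.

\begin{lemma}[Clock in terms of the cost]\label{lem:clock}
Let a policy serve each request by replaying $(u_t,v_t]$ and maintain a fading set of capacity $\kappa$. For all integers $b\ge2$ and $m$ with $b^m>N$,
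\[
\frac{\kappa+1}{3}\,T\le m\,(2hT+b\,\OPT)+mb\,\ALG .
\]
If the fading set receives only the \emph{midpoint} $y_t\preceq v_t$, defined by $d(y_t,v_t)=\lfloor D_t/2\rfloor$, then the last term can be replaced by $b\,\ALG/2$.
\end{lemma}

\begin{theorem}[A Sleator--Tarjan bound for checkpoints]\label{thm:fade}
Let $m=\lfloor\log N\rfloor+1$. For every $h$ with $12mh<k$ and every request sequence, \Fade{} satisfies
\[
\ALG\le\frac{k}{k-12mh}\,\OPT .
\]
\end{theorem}

\subsection{Smaller caches}

When $k$ is below $h\log N$, the two lemmas no longer combine: the policy's own replays may drive the clock fast enough to cause further replays. We break this cycle with a second clock. The policy \Fadeplus{} runs two fading sets of capacity $\lfloor k/3\rfloor$. One receives all of $[u_t,v_t]$ and the other receives only the midpoint $y_t$. The cache is the closure of their union.

\begin{theorem}[Two clocks]\label{thm:two}
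Let $b\ge2$ and $m$ be integers with $b^m>N$. If $k\ge h\max\{36m,\,1008b^2\}$, then \Fadeplus{} satisfies $\ALG\le57b^2\,\OPT$.
\end{theorem}

For still smaller caches we fix the scales in advance. Given $m\ge1$, put $b=\lceil N^{1/m}\rceil$, $e_{-1}=e_0=0$, and $e_j=b^j$ for $j\ge1$. The policy \Ladder{} has $m$ first-in-first-out queues of capacity $\lfloor k/m\rfloor$. On a request $v$ it visits the levels $j=m-1,\dots,0$ in this order. Level $j$ \emph{hits} if $|v|\le2e_j$, or if queue $j$ holds a prefix of $v$ at a distance in $[e_{j-1},2e_j]$ from $v$. Otherwise it \emph{misses}. The policy then computes the prefix at distance $e_j$ from $v$, starting from the deepest available state above it, and pushes it onto queue $j$.

\begin{theorem}[Fixed scales]\label{thm:ladder}
If $k\ge mh$, then \Ladder{} satisfies
\[
\ALG\le4m\lceil N^{1/m}\rceil\,\frac{k+1}{k+1-mh}\,\OPT .
\]
\end{theorem}

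\subsection{Lower bounds}

The hard workloads consist of growing conversations with occasional random rewinds. One lemma yields all of our lower bounds.

A \emph{base sequence} is a fixed request sequence, divided into \emph{steps}, that can be served with $n$ slots at cost $V$, the number of distinct nonempty prefixes of its requests. Some $P$ of its steps are \emph{active}. For each active step we specify $M$ levels of $Q$ \emph{windows} each, where the $MQ$ windows are pairwise disjoint paths $[x,y]$ of non-root nodes.

\begin{lemma}[Random rewinds]\label{lem:rewind}
Suppose that each level $j$ has an integer $w_j\ge1$ with the following property. Every window $[x,y]$ of level $j$ has at least $\gamma w_j$ nodes, and $y$ is requested in one of the last $w_j$ steps, the current one included. Let $g$ be an integer with $1\le g\le Q$ and $n+Mg\le h$, and let $0<p<1$. Then
\[
R(h,k,N)\ge1+\frac PV\,pg\gamma\Bigl((1-p)M-\frac kQ\Bigr).
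\]
\end{lemma}

The proof uses a single distribution that does not depend on the policy. Knowing the law of the workload therefore does not remove the need for extra memory.

\subsection{Hybrid models with a shared pool}

In a shared pool, storing a state every $S$ tokens only doubles the memory of a long prefix. This suggests that only the scales below $S$ matter, and that is the case.

\begin{theorem}[Shared memory pool]\label{thm:hybrid}
Let $\bar N=\min\{N,S\}$ and $m=\lfloor\log\bar N\rfloor+1$.
\begin{enumerate}
\item There is a deterministic online policy with memory $K$ such that, for every $H$ with $64mH<K$,
\[
\ALG\le\frac{K}{K-64mH}\,\OPT .
\]
\item If $K\ge12H$ and $H\ge4S\log\bar N$, then the optimal ratio, deterministic or randomized, is $\bar N^{\Theta(H/K)}$, with absolute constants.
\end{enumerate}
\end{theorem}

Once contexts are longer than $S$ tokens, the memory factor needed for ratio $1+\varepsilon$ is thus $\Theta(\varepsilon^{-1}\log S)$, however long they grow.

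\section{Conclusion}\label{sec:conclusion}

Online sparse prefix caching obeys the law $N^{\Theta(h/k)}$, which takes the place of the ratio $k/(k-h+1)$ from paging. A logarithmic factor of extra memory makes up for not knowing the future, and nothing asymptotically smaller does. With that much memory, a small change to GreedyDual is nearly optimal on every workload.

The results are worst-case statements. We have not optimized the constants or measured the policies on traces. The model charges one unit per token and ignores the time needed to load and store states.

Two questions remain. The first is the ratio for very small offline caches, $h<\log N$, where Theorem~\ref{thm:main} gives only an upper bound. The second is the best leading constant in the memory factor $\Theta(\varepsilon^{-1}\log N)$.

\appendix
\section{Proofs}

\subsection{Lineages}

Fix an execution of any policy. An \emph{event} is a pair $(x,r)$ with $x\in C_{r-1}\cup E_r$. If $x\in E_r$, it is a \emph{compute event}. Its predecessor is then $(x',r)$, where $x'$ is $x$ without its last token, and it has no predecessor if $x'$ is the root. Otherwise it is a \emph{hold event}, with predecessor $(x,r-1)$.

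The \emph{lineage} of round $t$ is the chain obtained from $(v_t,t)$ by following predecessors. It has exactly one compute event for each nonempty prefix of $v_t$. If $(x,r)$ lies on it, then $x\preceq v_t$ and $r\le t$. Moreover, the events after $(x,r)$ consist of $d(x,v_t)$ compute events and one hold event in each of the rounds $r+1,\dots,t$, all at nodes of $[x,v_t]$.

\begin{lemma}[Paths without checkpoints]\label{lem:path}
Let $s\le t$ and let $x$ be a nonempty prefix of $v_t$. If $C_{s-1}\cap[x,v_t]=\emptyset$, then every node of $[x,v_t]$ is computed in one of the rounds $s,\dots,t$.
\end{lemma}

\begin{proof}
Suppose the compute event of such a node on the lineage of $t$ came before round $s$. The lineage would then have a hold event in round $s$ at a node of $[x,v_t]$, and this node would belong to $C_{s-1}$.
\end{proof}

In the upper bounds, events and lineages refer to a fixed optimal offline execution. We denote its caches by $O_t$.

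\subsection{Fading checkpoints}

\paragraph{Feasibility.}
Let $C$ be closed and let $u$ be the deepest prefix of $v$ in $C$. Then $C\cup[u,v]$ is closed. Indeed, take $x\in C$ and $y\in[u,v]$. Their longest common prefix lies on $[u,y]$ if $u\preceq x$, and otherwise it equals that of $x$ and $u$. Hence everything that \Fade{} or \Fadeplus{} stores in round $t$ lies in $C_{t-1}\cup(u_t,v_t]$.

Next, add one node $v$ to a closed set $X$. Let $w$ be the longest prefix that $v$ shares with a member $x^*$ of $X$. The longest common prefix of any $x\in X$ with $v$, or with $w$, is either $w$ or the longest common prefix of $x$ and $x^*$. So $X\cup\{v,w\}$ is closed. Adding the nodes of one fading set to the other in this way shows that \Fadeplus{} uses at most $3\lfloor k/3\rfloor$ slots.

Since marks stay covered, a fading set contained in the cache guarantees
\begin{equation}\label{eq:cover}
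D_t\le d(x,v_t)+L_t-L_s\qquad\text{if $x\preceq v_t$ was marked in round $s<t$.}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Give each compute event weight $1$, and each hold event of round $r$ weight $L_r-L_{r-1}$. A round has at most $h$ hold events, so the total weight is at most $\OPT+hT$.

Process the rounds in order. In round $t$, walk backward along the lineage from $(v_t,t)$. \emph{Claim} events for as long as the current event is unclaimed and its node lies in $(u_t,v_t]$. No event is claimed twice, so it suffices to show that round $t$ claims weight at least $D_t$.

If the walk leaves $(u_t,v_t]$ or exhausts the lineage, it has claimed $D_t$ compute events. Otherwise it stops at an event $(x,r)$ claimed in a round $s<t$. Then $x\in(u_s,v_s]$, so $x$ was marked in round $s$. Also $r\le s$, because the event lies on the lineage of $s$. The weight claimed in round $t$ is
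\[
d(x,v_t)+L_t-L_r\ \ge\ d(x,v_t)+L_t-L_s\ \ge\ D_t
\]
by~\eqref{eq:cover}.
\end{proof}

The \emph{range} of a mark $(x,\lambda)$ is the path of those prefixes of $x$ that would cover it if they were in $X$.

\begin{lemma}[Disjoint ranges]\label{lem:witness}
Just before each tick, there are at least $(\kappa+1)/3$ marks whose ranges are pairwise disjoint and avoid the root.
\end{lemma}

\begin{proof}
At this moment $X$ has size at least $\kappa+1$ and no node is redundant. So for each non-root $u\in X$ with at most one child, some mark has a range $I_u$ with $I_u\cap X=\{u\}$.

Suppose $z\in I_u\cap I_{u'}$ with $u\ne u'$. Then $z$ is comparable with both $u$ and $u'$. If both are prefixes of $z$, the deeper one lies in the range of the other, which is impossible. If $z$ is a prefix of both, their longest common prefix belongs to $X$ and to both ranges, which is also impossible. Hence, up to symmetry, $u\preceq z\preceq u'$. The path $[u,u']\subseteq I_u\cup I_{u'}$ has no third member of $X$, so $u=\pi(u')$.

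Delete from the tree $X$ the root and all nodes with two or more children. What remains is a union of chains. Taking every second node of each chain gives pairwise disjoint ranges, and a chain of $c$ nodes contributes $\lceil c/2\rceil\ge(c+1)/3$ of them. There are at least as many chains as leaves, and at least as many leaves as deleted non-root nodes. The total is therefore at least one third of the size of $X$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
For the tick from $\tau$ to $\tau+1$, fix marks as in Lemma~\ref{lem:witness} and call them \emph{witnesses}. We bound their total number over all ticks.

A witness created at the node $x$ in round $t$ has a range $I$ of exactly $\tau-L_t+1\le N$ nodes. Put it in class $j\in\{0,\dots,m-1\}$ if $b^j\le|I|<b^{j+1}$. Call it \emph{near} if $d(x,v_t)<b^j$ and \emph{far} otherwise. Let $J$ consist of the first $\min\{b^j,d(x,v_t)\}$ nodes of $(x,v_t]$.

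Fix $\tau$ and $j$. The paths $J$ of the witnesses in class $j$ are pairwise disjoint. Indeed, if two of them met, their marked nodes would satisfy, say, $x\preceq x'$ and $d(x,x')<b^j$. Then $x$ would lie in both ranges. All these witnesses were created in the interval of rounds
\[
W=\{r:\ \tau-b^{j+1}<L_r\le\tau\}.
\]
Write $\OPT(W)$ and $\ALG(W)$ for the costs incurred in these rounds.

For a near witness, $I\cup J$ is a path ending at $v_t$. Each offline checkpoint held just before $W$ lies in at most one $I$ and at most one $J$. So for all but $2h$ near witnesses, Lemma~\ref{lem:path} shows that the offline policy computes all of $I$ during $W$. The ranges are disjoint, so there are at most $2h+\OPT(W)/b^j$ near witnesses. For a far witness, the online policy computed the $b^j$ nodes of $J$ in round $t$. So there are at most $\ALG(W)/b^j$ far witnesses.

For fixed $j$, each round belongs to $W$ for at most $b^{j+1}$ values of $\tau$. Summing over $\tau$ and $j$ gives at most $m(2hT+b\,\OPT)$ near witnesses and $mb\,\ALG$ far witnesses.

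Now suppose that only midpoints are marked. The mark of round $t$ can be a far witness only if
\[
\tau-L_t+1<b^{j+1}\le b\,d(y_t,v_t)\le bD_t/2 .
\]
This allows at most $bD_t/2$ values of $\tau$, so there are at most $b\,\ALG/2$ far witnesses in all.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fade}]
Put $Y=\OPT+hT$, so that $\ALG\le Y$ by Lemma~\ref{lem:cost}. Lemma~\ref{lem:clock} with $b=2$ gives $kT/3\le2m(Y+\ALG)\le4mY$. Hence $Y\le\OPT+(12mh/k)Y$, and the claim follows.
\end{proof}

\subsection{Smaller caches}

For \Fadeplus, let $L,T$ refer to the set that receives whole paths and $L',T'$ to the set that receives midpoints.

\begin{lemma}[Discounting one clock]\label{lem:discount}
For every $q\ge2$, \Fadeplus{} satisfies
\[
\ALG\le7\log q\,\bigl(\OPT+hT'+hT/q\bigr).
\]
\end{lemma}

\begin{proof}
Regard each event as a segment. A compute event has length $1$, and a hold event of round $r$ has length $L'_r-L'_{r-1}+(L_r-L_{r-1})/q$. The total length is at most $\OPT+hT'+hT/q$. For $D_t>0$, let $\Lambda_t$ be the final part of the lineage of $t$ of length $D_t/4$. It exists because the lineage has length at least $|v_t|$. We show that no interior point of a segment lies in more than $\log_{3/2}q$ of the sets $\Lambda_t$. Integrating over the segments then proves the lemma, since $4/\log(3/2)<7$.

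Let an interior point of the event $(x,r)$ lie in $\Lambda_{t_1},\dots,\Lambda_{t_n}$, where $t_1<\dots<t_n$. We may assume $n\ge2$. Each of these rounds $t$ satisfies $r\le t$ and
\begin{equation}\label{eq:short}
d(x,v_t)+(L'_t-L'_r)+(L_t-L_r)/q\le D_t/4 .
\end{equation}
In particular $x\in[y_t,v_t]$.

Let $s<t$ be two of these rounds. Since $y_s\preceq x\preceq v_t$, we can apply~\eqref{eq:cover} to the midpoint $y_s$ and obtain
\[
D_t\le d(y_s,x)+d(x,v_t)+L'_t-L'_s\le D_s/2+D_t/4 .
\]
Thus $D_t\le\frac23D_s$, and so $D_{t_2}\ge(3/2)^{n-2}D_{t_n}$.

The other fading set marked $x$ itself in round $t_1$. By~\eqref{eq:cover} and~\eqref{eq:short},
\[
D_{t_2}\le d(x,v_{t_2})+L_{t_2}-L_{t_1}\le D_{t_2}/4+(L_{t_n}-L_r)\le D_{t_2}/4+qD_{t_n}/4 .
\]
Thus $D_{t_2}\le qD_{t_n}/3$. Together the two estimates give $(3/2)^n\le q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Here $(\kappa+1)/3\ge k/9$ and $2mh\le k/18$. The two parts of Lemma~\ref{lem:clock} therefore give
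\[
hT\le\frac b2(\OPT+\ALG),\qquad hT'\le\frac b2\,\OPT+\frac{9bh}{k}\,\ALG .
\]
Apply Lemma~\ref{lem:discount} with $q=64b^2$, for which $7\log q\le28b$. Using $1+b/2\le b$, we get
\[
\ALG\le28b^2\,\OPT+\frac{252b^2h}{k}\,\ALG+\frac7{32}(\OPT+\ALG)\le\Bigl(28b^2+\frac14\Bigr)\OPT+\frac12\,\ALG .
\]
Rearranging proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ladder}]
A miss at level $j$ costs at most $2b^{j+1}$. For $j=m-1$ this holds because $N\le b^m$. For smaller $j$, level $j+1$ has already been visited, so either $|v|\le2e_{j+1}$ or a prefix at a distance in $[e_j,2e_{j+1}]$ is available. After level $0$ is visited, $v$ itself is available.

Fix $j$ and put $\kappa=\lfloor k/m\rfloor\ge h$. Let $f=1$ if $j=0$ and $f=e_j-e_{j-1}$ otherwise, so that $f\ge b^j/2$. For a request $v$ that misses at level $j$, let $J(v)$ be the path of its $f$ longest prefixes. These are nonempty because $|v|>2e_j$.

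Among $\kappa+1$ consecutive misses of level $j$, the paths $J(v)$ are pairwise disjoint. To see this, let $z\in J(v)\cap J(v')$, where $v$ is the earlier miss. The node $w$ pushed for $v$ is still in the queue when $v'$ arrives. We have $w\preceq z$, $e_{j-1}\le d(w,z)\le e_j$ and $d(z,v')\le e_j$. So $v'$ hits, a contradiction.

Divide the misses into consecutive groups of $\kappa+1$, except that the first group may be smaller. Assign to each group the rounds after the last miss of the previous group, up to its own last miss. By Lemma~\ref{lem:path}, the offline policy pays at least $(\kappa+1-h)f$ in the rounds of a full group. In the first group it pays at least $f$ per miss, since it starts empty. Level $j$ therefore has at most $\frac{\kappa+1}{\kappa+1-h}\OPT/f$ misses, which cost at most $4b\frac{\kappa+1}{\kappa+1-h}\OPT$. Sum over $j$ and use $\kappa+1\ge(k+1)/m$.
\end{proof}

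\subsection{Lower bounds}

\begin{proof}[Proof of Lemma~\ref{lem:rewind}]
We insert random requests, called \emph{probes}, at the end of each active step. Level $j$ is \emph{ready} if it has not fired in the preceding $w_j-1$ steps. A ready level \emph{fires} with probability $p/w_j$, using fresh randomness. It then chooses $g$ of its $Q$ windows uniformly at random and requests their lower ends. By a union bound, each level is ready with probability at least $1-p$.

The offline policy serves the base sequence with $n$ slots and reserves $g$ slots for each level. Suppose level $j$ will fire in step $i$. Its previous firing, if any, was in step $i-w_j$ or earlier, so its slots are free during the steps $i-w_j+1,\dots,i$. The base sequence requests each of the $g$ probed nodes during these steps, and the policy stores them then. All probes are free, so $\OPT=V$.

Now consider an online policy and an active step. Condition on the policy's random bits and on all earlier probes. This fixes the cache just before the probes of the step, and it fixes the number $A$ of ready levels. At least $QA-k$ windows of ready levels contain no checkpoint. Such a window of level $j$ is probed with probability $(p/w_j)(g/Q)$. In that case Lemma~\ref{lem:path} shows that all of its at least $\gamma w_j$ nodes are computed during the probes of this step. The windows are disjoint, so the expected number of window nodes computed during these probes is at least
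\[
\frac{pg\gamma}{Q}\bigl(Q\,\mathbb E[A]-k\bigr)\ge pg\gamma\Bigl((1-p)M-\frac kQ\Bigr).
\]
Every window node is a prefix of an earlier request and has been computed before. This work therefore comes on top of the $V$ first computations. Summing over the active steps gives the stated bound on $\mathbb E[\ALG]/\OPT$.

Finally, concatenate copies of the base sequence with disjoint sets of first tokens. This preserves $P/V$ and makes $V$ arbitrarily large, so an additive constant does not help.
\end{proof}

We apply the lemma to two base sequences.

\begin{lemma}[Parallel conversations]\label{lem:many}
Let $m,n,g$ be positive integers with $g\le n$ and $n+(m+1)g\le h$, and let $0<p<1$. Put $b=\lfloor(N/2)^{1/m}\rfloor$, so that $b\ge N^{1/m}/4$. Then
\[
R(h,k,N)\ge1+(b-1)\,\frac{pg}{6n}\Bigl((1-p)(m+1)-\frac kn\Bigr).
\]
\end{lemma}

\begin{proof}
The claim is trivial for $b=1$, so let $b\ge2$ and $U=b^m$. Take $n$ strings of length $2U\le N$ with distinct first tokens. Step $i=0,\dots,bU-1$ requests the prefix of length $U+\lfloor i/b\rfloor$ of each string. Keeping the latest request of each string serves this sequence without recomputation, and $V\le2Un$. The steps $i\ge U$ are active, so $P=(b-1)U$.

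Each string supplies one window to each of the levels $0,\dots,m$, so $Q=n$ and $M=m+1$. Its window of level $0$ is its current request, with $w_0=1$. Its window of level $j\ge1$ consists of the prefixes at distances $b^{j-1},\dots,b^j-1$ from that request. The lower end of this window was requested in step $i-b^j$, so we take $w_j=b^j+1$. Since $b^j-b^{j-1}\ge w_j/3$, Lemma~\ref{lem:rewind} applies with $\gamma=1/3$.
\end{proof}

\begin{lemma}[A stream of documents]\label{lem:stream}
If $k\ge h\ge\max\{2,\log N\}$, then $R(h,k,N)\ge1+\dfrac{h\log N}{1280\,k}$.
\end{lemma}

\begin{proof}
Set
\[
M=\min\{h-1,\lfloor\log_4N\rfloor+1\},\qquad Q=\lceil4k/M\rceil,\qquad g=\lfloor(h-1)/M\rfloor .
\]
Then $M\ge\frac12\log N$, $Q\le5k/M$, $1\le g\le Q$ and $gM\ge h/4$.

Take many documents of length $4^{M-1}\le N$ with distinct first tokens. List their nonempty prefixes document by document, in order of length. Step $i\ge1$ requests the $i$th node of the list, so $n=1$ slot suffices.

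For $0\le j<M$, cut the list into consecutive blocks of $4^j$ nodes. Each block is a path within one document. The steps $i\ge Q4^M$ are active. As windows of level $j$, take $Q$ blocks of size $4^j$ all of whose positions $i'$ satisfy $Q4^j\le i-i'<Q4^{j+1}$. There are at least $3Q-1$ such blocks, and different levels use disjoint positions. We may take $w_j=Q4^{j+1}$ and $\gamma=1/(4Q)$.

As the number of documents grows, $P/V\to1$. Lemma~\ref{lem:rewind} with $p=1/2$ gives
\[
R-1\ge\frac{g}{8Q}\cdot\frac M4\ge\frac{hM}{640\,k}\ge\frac{h\log N}{1280\,k}.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:stairs}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\alpha=k/h\ge2$ and $\theta=(\log N)/\alpha$. We must show that $\log R=\Theta(\theta)$.

\emph{Upper bound.} If $\theta\le1/48$, Theorem~\ref{thm:fade} and $\lfloor\log N\rfloor+1\le2\log N$ give
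\[
R\le\frac1{1-24\theta}\le1+48\theta .
\]
For $\theta>1/48$, constant factors can be absorbed into $2^{O(\theta)}$. If $\alpha<72$, Theorem~\ref{thm:ladder} with $m=1$ gives $R\le8N\le8\cdot2^{72\theta}$. Otherwise put $m=\lfloor\alpha/36\rfloor\ge\alpha/72$ and $b=\lfloor N^{1/m}\rfloor+1\le2\cdot2^{72\theta}$. If $\alpha\ge1008b^2$, Theorem~\ref{thm:two} gives $R\le57b^2$. If not, then $m<28b^2$, and Theorem~\ref{thm:ladder} gives $R\le8mb\le224b^3$.

\emph{Lower bound.} If $\theta\le160$, Lemma~\ref{lem:stream} gives $R\ge1+\theta/1280\ge2^{\theta/1280}$. Now let $\theta>160$. Since $h\ge\log N$, we have $\alpha\le h/160$. Hence $M=\lceil8\alpha\rceil$ is at most $h/2$. Apply Lemma~\ref{lem:many} with
\[
m=M-1\le8\alpha,\qquad n=\lceil h/2\rceil,\qquad g=\Bigl\lfloor\frac h{2M}\Bigr\rfloor\ge\frac h{4M},\qquad p=\frac12 .
\]
As $k/n\le M/4$ and $n\le h$, we obtain
\[
R\ge1+\frac{b-1}{192}\ge\frac{2^{\theta/8}}{768}\ge2^{\theta/16}.\qedhere
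\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stairs}]
Put $M=m+1$. Theorem~\ref{thm:ladder} gives $R\le(8mM/\delta)N^{1/m}$. For the lower bound, apply Lemma~\ref{lem:many} with
\[
g=\Bigl\lfloor\frac{\delta h}{2M^2}\Bigr\rfloor\ge\frac{\delta h}{4M^2},\qquad n=h-Mg\ge h\Bigl(1-\frac\delta{2M}\Bigr),\qquad p=\frac\delta{4M}.
\]
From $k\le(M-\delta)h$ we get $k/n\le M-\delta/2$, so $(1-p)M-k/n\ge\delta/4$. Therefore
\[
R\ge1+\frac{(b-1)\delta^3}{384M^3}\ge\frac{\delta^3}{1536M^3}\,N^{1/m}.\qedhere
\]
\end{proof}

\subsection{The shared pool}

Here $\OPT$ is the optimum with memory $H$. We say that a request \emph{touches} its nonempty prefixes, in order from longest to shortest.

\begin{proof}[Proof of Theorem~\ref{thm:hybrid}.1]
The offline policy holds at most $h=H/S$ checkpoints.

\emph{The policy.} Let $Z_t$ consist of the $\lfloor K/12\rfloor$ most recently touched nodes after round $t$, or of all touched nodes if there are fewer. This set contains the nonempty prefixes of its members. Run \Fade{} with capacity $\kappa=\lfloor K/(2S)\rfloor$ and two changes:
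\begin{itemize}
\item a prefix $u$ of $x$ covers the mark $(x,\lambda)$ only if $d(u,x)\le\min\{L-\lambda,S\}$;
\item between steps 1 and 2 of round $t$, delete all checkpoints and marks at non-root nodes outside $Z_t$.
\end{itemize}
The deletion keeps the cache closed and the surviving marks covered. The memory used is at most $S\kappa+|Z_t|\le K$.

A node that enters the set in round $t$, that is, a node of $Z_t\setminus Z_{t-1}$, lies on $(u_t,v_t]$ and is marked in that round. Consequently every $x\in Z_{t-1}$ still has its most recent mark at the start of round $t$. For such $x$, inequality~\eqref{eq:cover} remains valid, and the root or a checkpoint lies within distance $S$ above $x$.

\emph{The clock.} The proof of Lemma~\ref{lem:witness} is unchanged. At each tick it gives more than $K/(6S)$ disjoint ranges inside $Z_t$. At most $K/(12S)$ of them have $S+1$ nodes. Each of the others has exactly $L-\lambda+1\le\bar N$ nodes. In particular, a tick requires a mark with $L-\lambda<S$, so the loop terminates. Counting these other marks as in the proof of Lemma~\ref{lem:clock}, with $b=2$, gives
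\begin{equation}\label{eq:hybridclock}
\frac K{12S}\,T\le2m\,(hT+\OPT+\ALG).
\end{equation}

\emph{The cost.} Let $o_i$ be the offline cost of round $i$. In addition to the event weights of Lemma~\ref{lem:cost}, give a \emph{credit} of $16o_i/K$ to each unit of memory occupied by $O_i$. The credits total at most $16(H/K)\OPT$.

Run the claiming procedure of Lemma~\ref{lem:cost}. It pays for round $t$ as before, unless the walk stops at an event $(x,r)$ that was claimed in a round $s$, with $r\le s<t$, and $x\notin Z_{t-1}$. In that case let $y$ be the longest prefix of $x$ that is the root or lies in $Z_{t-1}$. Then
\[
D_t\le S+d(y,x)+d(x,v_t).
\]
The claimed compute events pay for the last term. We pay for the other two with credits.

Let $w\in(y,x]$, and let $s_w\ge s$ be the last round before $t$ that touched $w$. Since $w\notin Z_{t-1}$, the rounds $s_w,\dots,t-1$ touch more than $K/12$ nodes. At most $H$ of these lie in $\mathrm{span}(O_{s_w-1})$. By Lemma~\ref{lem:path}, the offline policy computes the rest during these rounds. As $K>64H$,
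\begin{equation}\label{eq:credit}
\sum_{i=s_w}^{t-1}\frac{16o_i}K\ge\frac{16}K\Bigl(\frac K{12}-H\Bigr)\ge1 .
\end{equation}
For each $i=r,\dots,t-1$, the walk has claimed a hold event of round $i+1$. Its node belongs to $O_i$ and extends $x$. Take the credits of the $S$ units occupied by that state in $O_i$. By~\eqref{eq:credit} with $w=x$, they sum to at least $S$. The same checkpoints show that each $w\in(y,x]$ lies in $\mathrm{span}(O_i)$ for $s_w\le i<t$. Take the credits of its KV entry for these $i$. They sum to at least $1$ for each $w$.

No credit is taken twice. A hold event is claimed only once, and the credit of the KV entry of $w$ in $O_i$ can be taken only by the first round after $i$ that touches $w$. Hence
\[
\ALG\le Y:=\OPT+hT+16(H/K)\,\OPT .
\]
By~\eqref{eq:hybridclock}, $hT\le48m(H/K)Y$. So $Y\le\OPT+64m(H/K)Y$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hybrid}.2]
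\emph{Lower bound.} Use requests of length at most $\bar N$. Any $h=\lfloor H/(2S)\rfloor$ such checkpoints fit in memory $H$, while the online policy holds at most $k=\lfloor K/S\rfloor$ checkpoints. We have $h\ge\max\{2,\log\bar N\}$, $k\ge2h$ and $h/k\ge H/(4K)$. Theorem~\ref{thm:main} now applies with depth $\bar N$.

\emph{Upper bound.} Put $\theta=(H/K)\log\bar N$. If $\theta\le1/256$, part 1 gives a ratio of at most $1+256\theta$. For larger $\theta$, it suffices to reduce to Theorem~\ref{thm:main} with the loss of a constant factor.

Divide the requests greedily into \emph{phases} that touch at most $K/3$ distinct nodes. A request longer than $K/3$ forms a phase of its own, and we serve it from the root and store nothing. The online policy starts each phase with an empty cache. Let $\OPT_i$ be the optimal cost of phase $i$ with memory $H$, starting from an empty cache.

Rebuilding the offline cache at the start of a phase costs at most $H$, and is not needed in the first phase. Any two consecutive phases touch more than $K/3\ge4H$ nodes, so by Lemma~\ref{lem:path} the offline policy pays at least $2H$ in them. Summing over consecutive pairs shows that all rebuilding costs at most $\OPT$. Hence $\sum_i\OPT_i\le2\,\OPT$.

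Fix a phase that touches at most $K/3$ nodes. The \emph{anchors} of a request $v$ are the root and the prefixes $a$ such that $S$ divides $|a|$ and $d(a,v)\ge S$. We store all anchors of the phase, computing each new one from the preceding anchor at cost $S$. Each non-root anchor has a path of $S$ touched nodes directly below it, and these paths are disjoint. The anchors therefore cost at most $\OPT_i$ to compute, and their states occupy at most $K/3$ units.

Let $a$ be the deepest anchor of $v$, so that $0<d(a,v)<2S$. Replace $v$ by its suffix after $a$, with the first token tagged by $a$. This gives an instance of the slot model of depth at most $2\bar N$, whose root stands for all the anchors. Each original node has at most two copies in it. So $2\lfloor H/S\rfloor$ slots suffice to serve it at cost at most $2\,\OPT_i$.

Serve this instance online with $\lfloor K/(3S)\rfloor\ge4\lfloor H/S\rfloor$ slots, using the policy from the proof of Theorem~\ref{thm:main}. Its ratio is $\rho=(2\bar N)^{O(H/K)}=2^{O(\theta)}$, with no additive constant. That policy computes only prefixes of the current request. We can therefore reproduce its actions starting from the anchors, and it stores only nodes touched in the phase. Its states, the anchors' states and all KV entries each occupy at most $K/3$ units. The total cost is at most $\sum_i(1+2\rho)\OPT_i\le6\rho\,\OPT$.
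\end{proof}

\end{document}
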